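# Minimax recovery of the measurement error law in functional principal component models

Claude

*Autonomous unpublished manuscript*

**Summary.** Iterative principal component fitting replaces correlated functional data by working data that are meant to behave like the mean function plus independent errors. We determine how much any method can learn about these errors. There are $n$ independent trajectories, Hölder smooth of order $\alpha$ in a moment sense, each measured at $m$ independent uniform times. For all $n$ and all $m\ge2$ we find the pointwise minimax rate for an error variance function of smoothness $\beta$. It changes form at $\beta=2\alpha$, and equals $n^{-2/5}(\log n)^{3/5}$ when $\alpha=\beta=2$ and $m$ is bounded. We then take $m\asymp n^\gamma$, $\gamma>0$, and identically distributed errors with a density of Sobolev order $s>2$. Under moment conditions we find the exact minimax $L^2$-rates for the error density and distribution function. The empirical distribution of all $nm$ centred errors can be reproduced to first order if $\gamma\min\{4\alpha-1,(2\alpha s-1)/(2\alpha+1)\}$ exceeds 1. No method can do this uniformly over the model if that quantity is below 1.

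*Keywords*: Deconvolution; Error distribution; Functional data; Incidental parameters; Minimax rate; Variance function; Working data

## 1. Introduction

A functional principal component model splits each measurement into a mean, a smooth subject-specific deviation and a measurement error. Yao and Lee (2006) proposed to estimate the deviations and subtract them. Exact subtraction would leave the *theoretical working data*, which are independent. Yao and Lee showed that, for dense designs, the computable working data approach these in probability, and argued that theory for independent data then becomes available. Closeness of individual values does not, however, say whether the accuracy of an independent sample of the same size can be reached. The reconstruction errors are small, but they need not average out.

The law of the theoretical working data is determined by the mean function and the law of the errors. For the mean, the attainable accuracy is known (Cai and Yuan, 2011). Minimax theory is also available for the covariance and its eigenfunctions (Hall *et al.*, 2006; Gupta and Sriperumbudur, 2026; Yan and Yao, 2026).

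For the errors in this model we know only of results on particular estimators. Yao *et al.* (2005), Yao and Lee (2006) and Li and Hsing (2010) estimated the variance by subtracting a smoothed covariance, and Lin and Wang (2022) used differences of close pairs. Wang *et al.* (2022) estimated the error distribution of dense curves from residuals at a small held-out set of times. Minimax rates for a variance function are known for a single regression curve (Wang *et al.*, 2008; Shen *et al.*, 2020). Recovery of the error law has been studied for trajectories that are constant in time (Kotlarski, 1967; Li and Vuong, 1998; Hall and Yao, 2003). Here each subject contributes an unknown function, so we have an infinite dimensional version of the problem of Neyman and Scott (1948).

We prove matching upper and lower bounds for smooth trajectories observed at uniform random times. Theorem 1 treats a smooth variance function at every sampling frequency. It contains a regime, with an unavoidable logarithm, that does not arise for a single curve. Theorem 2 treats identically distributed errors with a smooth density, when the number of measurements per subject is a power of the number of subjects. In that setting theorem 3 locates the power above which the observed data can stand in for the errors themselves. For twice-differentiable trajectories and sufficiently smooth errors this power is $1/7$.

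Several ingredients are borrowed. Pair statistics with projection kernels come from the estimation of integral functionals (Laurent, 1996; Robins *et al.*, 2008). Hyperbolic truncation goes back to Smolyak (1963) and is used for covariance surfaces in the preprint arXiv:2612.19308. Hiding a small rough signal in the noise is the device of Wang *et al.* (2008) and Shen *et al.* (2020). Moment corrections for a small blur appear in Carroll and Hall (2004) and Jochmans and Weidner (2024), and oscillating perturbations are standard in deconvolution (Fan, 1991).

Section 2 sets out the models. Sections 3 and 4 give the estimators and results for the variance function and for the distribution. Section 5 discusses their scope, and Appendix A contains the proofs.

## 2. Background

### 2.1. Model with measurement error

We observe the times $t_{ij}$ and the responses

$$Y_{ij}=X_i(t_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m.\tag{1}$$

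The $X_i$ are independent copies of a measurable process $X$ on $[0,1]$ with unknown law. The pairs $(t_{ij},\varepsilon_{ij})$ are independent and identically distributed, and independent of the trajectories. The times are uniform on $[0,1]$ and $E(\varepsilon_{ij}\mid t_{ij})=0$. With $\mu=EX$, the theoretical working data are $\mu(t_{ij})+\varepsilon_{ij}$. We put

$$N=nm,\qquad M=nm^2 .$$

Thus $N$ counts the measurements and $M$ is the order of the number of within-subject pairs.

Write $\|\cdot\|_q$ for the $L^q$-norm of a random variable and $\|\cdot\|$ for the Lebesgue $L^2$-norm of a function. Fix $\alpha>0$ and let $\alpha_0=\lceil\alpha\rceil-1$. We say that $X\in\mathcal H_q(\alpha)$, with constant $L$, if $t\mapsto X(t)$ has $\alpha_0$ derivatives in $L^q$ and

$$\max_{r\le\alpha_0}\sup_t\|X^{(r)}(t)\|_q\le L,\qquad \|X^{(\alpha_0)}(t)-X^{(\alpha_0)}(t')\|_q\le L|t-t'|^{\alpha-\alpha_0}.$$

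For non-random functions this is the usual Hölder ball. Brownian motion has $\alpha=\frac12$. No assumption is made on the number of principal components, their spacings or the form of their distribution. We consider two models.

*Model V*: $X\in\mathcal H_4(\alpha)$; the function $\sigma^2(t)=E(\varepsilon_{ij}^2\mid t_{ij}=t)$ lies in the Hölder ball of order $\beta>0$ and constant $L$; and $E(\varepsilon_{ij}^4\mid t_{ij})\le L^4$.

*Model D*: for some $s>2$ and $q=4s+4$, $X\in\mathcal H_q(\alpha)$. The errors are independent of the times and $\|\varepsilon_{ij}\|_q\le L$. They have distribution function $F$, density $f$ and characteristic function $\varphi$, with $\int(1+u^2)^s|\varphi(u)|^2\,du\le L^2$.

The constant $L$ is fixed and sufficiently large, depending only on $s$.

### 2.2. The independent data benchmark

If the errors were observed, the minimax rates would be $N^{-\beta/(2\beta+1)}$ for $\sigma^2(t_0)$, and

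$$\omega_0=N^{-s/(2s+1)},\qquad \omega_1=N^{-1/2}$$

for $f$ and $F$ respectively in $L^2$.

A held-out residual is an error plus an independent prediction error. A prediction error with the usual standard deviation $m^{-\alpha/(2\alpha+1)}$ inflates the variance by $m^{-2\alpha/(2\alpha+1)}$. This is $O(N^{-1/2})$ only if $n\lesssim m^{(2\alpha-1)/(2\alpha+1)}$, which for $\alpha=2$ means $m\gtrsim n^{5/3}$. Uncorrected residuals of this kind therefore need very dense data.

## 3. Estimation of the variance function

### 3.1. Pair statistic procedure

Let $Q_0,Q_1,\dots$ be the projections onto the levels of a smooth wavelet basis of $L^2[0,1]$; see Appendix A.1. For a weight function $w$, let $W$ denote multiplication by $w$. For an integer $R$, let $K(t,t')$ be the kernel of the symmetric operator

$$K=\sum_{a+b\le R}Q_aWQ_b .$$

For $r\ge1$ define

$$A_r=\frac1N\sum_{i,j}w(t_{ij})Y_{ij}^r,\qquad B_r=\frac1{nm(m-1)}\sum_i\sum_{j\ne l}K(t_{ij},t_{il})Y_{ij}^{r-1}Y_{il}.\tag{2}$$

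Take a smooth function $w_0$ supported in $[0,1]$, with integral 1 and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For an integer $J\ge1$ put $w(t)=2^Jw_0\{\pm2^J(t-t_0)\}$, with the plus sign when $t_0\le\frac12$. Our estimator is

$$\hat\sigma^2(t_0)=A_2-B_2.$$

Both terms contain the same sample average of $\int wX_i^2$, so the variation between subjects cancels.

### 3.2. Theoretical properties

Define

$$\rho_V=N^{-\beta/(2\beta+1)}+\begin{cases}M^{-2\alpha\beta/(4\alpha\beta+2\alpha+\beta)},&\beta\ge2\alpha,\\[2pt] M^{-\alpha/(2\alpha+1)}(\log M)^{(\alpha+1)/(2\alpha+1)},&\beta<2\alpha.\end{cases}\tag{3}$$

Choose $2^J\asymp\rho_V^{-1/\beta}$. Take $R=\lceil J\beta/\alpha\rceil$ if $\beta\ge2\alpha$, and $2^R\asymp(M\log M)^{1/(2\alpha+1)}$ otherwise.

**Theorem 1.** There are $c,C>0$, depending only on $\alpha$, $\beta$ and $L$, such that for all $n\ge1$, $m\ge2$ and $t_0\in[0,1]$,

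$$c\rho_V^2\le\inf_{\tilde\sigma^2}\sup_{\text{model V}}E\{\tilde\sigma^2-\sigma^2(t_0)\}^2\le\sup_{\text{model V}}E\{\hat\sigma^2(t_0)-\sigma^2(t_0)\}^2\le C\rho_V^2,$$

where the infimum is over all estimators.

*Remark 1.* If $\beta<\alpha$, two measurements per subject already give the benchmark rate. If $\beta=\alpha$, the benchmark is attained exactly when $m\gtrsim(\log N)^{1+1/\alpha}$. If $\beta\ge2\alpha$, it is attained exactly when $m^{-2\alpha}\lesssim N^{-\beta/(2\beta+1)}$. For bounded $m$ the rate is the same for all $\beta\in[\alpha,2\alpha)$.

*Remark 2.* For $n=1$, expression (3) reduces to the rate of Shen *et al.* (2020), and the logarithmic term never dominates.

## 4. Estimation of the error distribution

### 4.1. Corrected residual procedure

Write $F_0=f$ and $F_1=F$. For $d\in\{0,1\}$ put $\ell=\lceil s+d\rceil-1$ and

$$\rho_d=\omega_d+M^{-2\alpha/(4\alpha+1)}+(m\log n)^{-\alpha(s+d)/(2\alpha+1)}.\tag{4}$$

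Let $U=c_1\rho_d^{-1/(s+d)}$ and $h=(c_2/U)^{1/\alpha}$, where first $c_2$ and then $c_1$ are chosen sufficiently small.

*Step 1*: compute the statistics (2) with $w\equiv1$ and $2^R\asymp M^{2/(4\alpha+1)}$. Starting from $\hat\nu_0=1$, put, for $r=1,\dots,\ell$,

$$\hat x_r=B_r-\sum_{k=1}^{r-1}\binom{r-1}k\hat\nu_k\hat x_{r-k},\qquad \hat\nu_r=A_r-\sum_{k=0}^{r-1}\binom rk\hat\nu_k\hat x_{r-k}.\tag{5}$$

Here $\hat\nu_r$ estimates $\nu_r=E\varepsilon^r$. Convert these moments to cumulants $\hat\kappa_1,\dots,\hat\kappa_\ell$ by the usual polynomial formulae.

*Step 2*: split each subject's measurements into two halves, by index. For each time $t$ in the second half, take the interval of length $h$ that starts at $t$ and extends towards the centre of $[0,1]$. Fit a polynomial of degree $\alpha_0$ by least squares to that subject's first-half data in the interval. Subtract its value at $t$ from the response to obtain a residual. If the fit is not unique, subtract 0.

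*Step 3*: let $\hat\psi$ and $\tilde\kappa_r$ be the characteristic function and cumulants of the empirical distribution of all the residuals. Put

$$\Pi(u)=\sum_{r=1}^{\ell}(\tilde\kappa_r-\hat\kappa_r)\frac{(\mathrm iu)^r}{r!}.$$

*Step 4*: let $V$ be a smooth even function that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $\hat F_0$ be the inverse Fourier transform of

$$\hat\varphi(u)=V(u/U)\,\hat\psi(u)\exp\{-\Pi(u)\},$$

and let $\hat F_1(x)=\int_{-\infty}^x\hat F_0$.

### 4.2. Theoretical properties

**Theorem 2.** Let $n\to\infty$ with $m\asymp n^\gamma$, $\gamma>0$, and let $d\in\{0,1\}$. Then $\|\hat F_d-F_d\|=O_p(\rho_d)$ uniformly over model D. Conversely, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\tilde F_d}\ \sup_{\text{model D}}P(\|\tilde F_d-F_d\|\ge c\rho_d)>0,$$

where the infimum is over all estimators.

Each term of expression (4) dominates for some $(\alpha,s,\gamma)$. The first is the benchmark. The second arises because fine variation of the trajectories can pass for noise. The third arises because oscillations of $f$ at frequencies well above $(m\log n)^{\alpha/(2\alpha+1)}$ can be reversed in sign without detectable effect.

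Let $F_N^*$ be the empirical distribution function of the $N$ unobserved values $\varepsilon_{ij}-\bar\varepsilon$, where $\bar\varepsilon$ is their overall average. To reproduce it we take $d=1$ and make three changes.

(a) Use $U=(N^{1/2}\log n)^{1/(s+1)}$.

(b) Apply step 1 to the second halves only, after subtracting a pilot curve $\tilde X_i$. The pilot is the wavelet series over levels $a$ with $2^a\le\log n$. Its coefficient for a basis function $\psi$ is the average of $Y_{ij}\psi(t_{ij})$ over the subject's first half.

(c) Repeat with the halves exchanged, and average the two estimates with weights proportional to their numbers of residuals.

Call the result $\hat F^*$.

**Theorem 3.** In the setting of theorem 2 let

$$\Delta=\gamma\min\Big\{4\alpha-1,\ \frac{2\alpha s-1}{2\alpha+1}\Big\}.$$

If $\Delta>1$, then $\|\hat F^*-F_N^*\|=o_p(N^{-1/2})$ uniformly over model D. If $\Delta<1$, no estimator is within $O_p(N^{-1/2})$ of $F_N^*$ uniformly over model D.

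*Remark 3.* When $\Delta>1$, tests based on the $L^2$-distance from $\hat F^*$ to a family of distributions, such as the normal family, have the same limiting null law as if the centred errors were observed. For $\alpha=2$ and $s\ge9$ the condition is $\gamma>1/7$, compared with the exponent $5/3$ of Section 2.2. When $\Delta<1$, no construction of working data, iterative or otherwise, gives the accuracy of $N$ independent errors throughout model D.

*Remark 4.* Some growth of $m$ is needed for $f$ to be identified throughout model D; see the end of Appendix A.2.2.

*Remark 5.* The second term in expression (4) also bounds from below the error in estimating the fraction of variance explained by the first principal component. This holds for any $m\ge2$ as $n\to\infty$, even for Gaussian data (Appendix A.2.2). That fraction is therefore not uniformly $n^{1/2}$-estimable when $m=o(n^{1/(8\alpha)})$.

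## 5. Concluding remarks

The two features of the errors studied here make very different demands on the design. A variance function that is rougher than the trajectories can be estimated at the independent data rate from two measurements per subject. The distribution function requires a polynomially growing number, although the power can be small once the residuals have been corrected.

The results have definite limits. The design is uniform. A known, positive and sufficiently smooth design density reduces to this case by a change of time scale, but an unknown density is not treated. The tuning uses the parameters of the model. Theorems 2 and 3 assume that the error law does not vary with time. At $\Delta=1$ we obtain the rate $N^{-1/2}$ but not first-order equivalence. We have not studied finite sample performance.

## Appendix A

### A.1. Assumptions and notation

Constants in $\lesssim$ and $\asymp$ depend only on the parameters of the model and on fixed auxiliary choices. All $O_p$- and $o_p$-statements are uniform over the model.

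We use the orthonormal wavelets of Cohen *et al.* (1993), with the scaling functions as level 0. They can be chosen to have the following properties.

(a) The functions of level $a$ are supported in intervals of length $O(2^{-a})$ with bounded overlap. Their $r$th derivatives are $O(2^{a(r+1/2)})$ for $0\le r\le\lceil\alpha\rceil$.

(b) For $a\ge1$ they are orthogonal to polynomials of degree at most $\alpha_0$.

(c) The kernel $K_a$ of $Q_0+\dots+Q_a$ satisfies $\sup_t\int|K_a(t,t')|\,dt'\lesssim1$.

Taylor's formula and Minkowski's inequality give, for $X\in\mathcal H_q(\alpha)$ and $\psi$ of level $a$,

$$\|\langle X,\psi\rangle\|_q\lesssim2^{-a(\alpha+1/2)},\qquad\sup_t\|Q_aX(t)\|_q\lesssim2^{-a\alpha}.\tag{6}$$

Most lower bounds use the two-point method (Tsybakov (2009), theorem 2.2). Suppose that two data distributions have bounded Kullback–Leibler divergence, or total variation distance bounded away from 1. Then, under one of them, any estimator errs by at least half the distance between the two targets with probability bounded away from 0.

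### A.2. Auxiliary results and proofs of main theorems

**Lemma 1.** Let $J\ge0$. Suppose that $w$ is supported within $2^{-J}$ of $t_0$, that $|w|\lesssim2^J$ and that $w$ has Lipschitz constant $O(2^{2J})$ on $[0,1]$. Let $Z_i(t)=E(Y_{ij}^{r-1}\mid X_i,t_{ij}=t)$. Suppose that $X_i,Z_i\in\mathcal H_4(\alpha)$ and $E(Y_{ij}^4+Y_{ij}^{4(r-1)}\mid t_{ij})\lesssim1$. Put $z_p=1+\min\{p,(2J-p)_+\}$. Then $B_r-n^{-1}\sum_i\int wZ_iX_i$ is the sum of a truncation term, a linear term and a degenerate term. Their root-mean-squares are respectively at most of order

$$\sum_{p>R}z_p2^{-\alpha p},\qquad\Big(\frac{2^J}N\Big)^{1/2},\qquad\Big(\frac1M\sum_{p\le R}z_p2^{\min(p,\,J+p/2)}\Big)^{1/2}.\tag{7}$$

The constant in the first bound is proportional to the product of the two Hölder constants. That in the third does not depend on them.

*Proof.* For $a\ge b$ put $d_{ab}=d_{ba}=2^{-\{a-\max(b,J)\}_+}$. For wavelets $\psi$ and $\psi'$ of levels $a\ge b$,

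$$|\langle\psi,w\psi'\rangle|\lesssim2^{(a+b)/2-(a-J)_+}d_{ab}.\tag{8}$$

For $a\le J$ this follows from $\int|w|\lesssim1$. For $a>J$ it follows because $\int\psi=0$ and $w\psi'$ has Lipschitz constant $O(2^{J+b/2+\max(b,J)})$.

Now let $a$ and $b$ be in either order. A given wavelet of level $a$ has a non-zero product (8) with $O(2^{\{b-\max(a,J)\}_+})$ wavelets of level $b$. With inequalities (6) this gives

$$\|(Q_aWQ_bX)(t)\|_4\lesssim2^{\min(a,J)-\alpha b}d_{ab}\,\mathbf 1\{|t-t_0|\le C2^{-\min(a,J)}\},\tag{9}$$

and the same holds for $Z$.

The truncation term is the average over subjects of $\langle Z,(K-W)X\rangle$. By inequalities (6) and (9),

$$\|\langle Q_aZ,Q_aWQ_bX\rangle\|_2\lesssim2^{-\alpha(a+b)}d_{ab}.$$

Suppose that $a+b=p$ and $a\ge b$. Then $d_{ab}=2^{-(a-J)_+}$ if $p\le2J$, and $d_{ab}\le2^{-(a-p/2)}$ otherwise. Hence $\sum_{a+b=p}d_{ab}\lesssim z_p$, which gives the first bound.

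The other two terms come from Hoeffding's decomposition, conditionally on the trajectories. The linear term is $N^{-1}\sum_{i,j}\{\zeta_{ij}-E(\zeta_{ij}\mid X_i)\}$, where

$$\zeta_{ij}=(KX_i)(t_{ij})Y_{ij}^{r-1}+(KZ_i)(t_{ij})Y_{ij}.\tag{10}$$

Since $\sum_{a>J}d_{ab}\lesssim1$ for each $b$, inequality (9) gives

$$\|KX(t)\|_4+\|KZ(t)\|_4\lesssim\sum_{a\le J}2^a\mathbf 1\{|t-t_0|\le C2^{-a}\}.$$

The right-hand side has squared integral $O(2^J)$. By the Cauchy–Schwarz inequality $E\zeta_{ij}^2\lesssim2^J$, which gives the second bound.

The degenerate term has second moment $O(M^{-1}\iint K^2)$. By orthonormality, $\iint K^2$ is the sum of the squares of the retained products (8). For $a\ge b$ there are $O(2^{(a-J)_+})$ non-zero products, which contribute $O(2^{b+\min(a,J)})$. Summing over $a+b=p$ gives $O(z_p2^{\min(p,J+p/2)})$. $\square$

**Lemma 2.** Consider two versions of model (1) with centred Gaussian trajectories and conditionally normal errors. Let the covariances be $G_0$ and $G_1$, and the error variances be $\sigma_0^2,\sigma_1^2\ge\frac12$. If $G_0(t,t)+\sigma_0^2(t)=G_1(t,t)+\sigma_1^2(t)$ for all $t$, the Kullback–Leibler divergence between the data distributions is at most $2M\|G_1-G_0\|^2$.

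*Proof.* Given the times, a subject has covariance matrix $\Sigma_0$ or $\Sigma_1$, each at least $I/2$. Their difference $D$ has zero diagonal. The two directed divergences sum to $\frac12\mathrm{tr}(\Sigma_0^{-1}D\Sigma_1^{-1}D)\le2\,\mathrm{tr}(D^2)$, and $E\,\mathrm{tr}(D^2)=m(m-1)\|G_1-G_0\|^2$. Summing over subjects gives the result. $\square$

For the next lemma, index the residuals of step 2 by a single letter $j$ and write them as $\varepsilon_j+D_j$. The second-half errors $\varepsilon_j$ are independent of the whole collection of prediction errors $D_j$. Let "ave" denote the average over $j$. Put $\chi(u)=\mathrm{ave}\,\exp(\mathrm iuD_j)$, and let $\kappa_r^D$ be the cumulants of the empirical distribution of the $D_j$.

**Lemma 3.** Assume model D and $m\asymp n^\gamma$. Fix $c_0,\eta>0$ and suppose that $n^{c_0}\le U\le c_1(m\log n)^{\alpha/(2\alpha+1)}$. If $c_2$ and then $c_1$ are sufficiently small, there is a non-random $\Lambda\lesssim U^{2+1/\alpha}/m$, with $e^\Lambda\le n^\eta$, for which the following holds. With probability tending to 1, $|\chi(u)|\ge\frac12e^{-\Lambda/2}$ on $[-U,U]$. Uniformly on that interval,

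$$\Big|\log\chi(u)-\sum_{r=1}^\ell\kappa_r^D\frac{(\mathrm iu)^r}{r!}\Big|\le O_p(1)\,(|u|/U)^{s+d}.\tag{11}$$

*Proof.* Let $k\asymp mh$ be the expected number of first-half times of a subject in a fitting interval. Both $k$ and $1/h$ exceed fixed positive powers of $n$, with exponents that do not depend on $c_1$ or $c_2$. Also $U^2/k\lesssim\log n$.

Use the monomials in $|t'-t|/h$ as regressors for the fit at $t$. Let $\mathbf H$ be the Gram matrix of $1,x,\dots,x^{\alpha_0}$ in $L^2[0,1]$. By Bernstein's inequality and a union bound, two events have probability tending to 1. First, every least squares Gram matrix equals $k\{\mathbf H+O(k^{-1/3})\}$. Second, every second-half time has $O(k)$ times of the same subject within distance $2h$. We condition on such a design.

The prediction weights $c_{jl}$ then reproduce polynomials of degree $\alpha_0$. For each $j$, only $O(k)$ of them are non-zero, and

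$$|c_{jl}|\lesssim k^{-1},\qquad\sum_lc_{jl}^2=(\mathbf H^{-1})_{11}k^{-1}\{1+O(k^{-1/3})\}.$$

We have $D_j=S_j-\sum_lc_{jl}\varepsilon_l$, where $S_j$ depends only on the trajectory and the times. Taylor's formula gives $\|US_j\|_q\le Cc_2$. The Marcinkiewicz–Zygmund inequality gives $\|UD_j\|_q\lesssim(\log n)^{1/2}$. Put $\Lambda=\nu_2(\mathbf H^{-1})_{11}U^2/k$. It has the stated order, and $\Lambda/\log n$ can be made arbitrarily small through $c_1$.

On $[-1,1]$ define

$$g(x)=e^{\Lambda x^2/2}\chi(Ux),\qquad g_0(x)=\mathrm{ave}\,e^{\mathrm ixUS_j}.$$

The $C^{\ell+1}$-norm of $g_0$ is $O_p(1)$. If $Cc_2\le\frac18$, Chebyshev's inequality over the $n$ subjects gives $\sup|g_0-1|\le\mathrm{ave}\,U|S_j|\le\frac14$ with probability tending to 1. We claim that $g-g_0$ tends to 0 in probability in $C^{\ell+1}$.

Given the trajectories, the mean of $g(x)$ is $\mathrm{ave}\,\exp\{\mathrm ixUS_j+\tau_j(x)\}$, where

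$$\tau_j(x)=\tfrac12x^2\Big(\Lambda-\nu_2U^2\sum_lc_{jl}^2\Big)+\sum_l\lambda(-xUc_{jl}),\qquad\lambda(v)=\log\varphi(v)+\tfrac12\nu_2v^2.$$

The function $\lambda$ and its first two derivatives vanish at 0. Its derivatives up to order $\ell+1\ge3$ are bounded in a fixed neighbourhood of 0. Since $U/k\to0$, the $C^{\ell+1}$-norm of $\tau_j$ is $O(U^2k^{-4/3}+U^3k^{-2})=o(1)$, uniformly in $j$. So the conditional mean of $g$ differs from $g_0$ by $o_p(1)$ in $C^{\ell+1}$.

Each summand of $g$, and each of its first $\ell+2$ derivatives, is at most $Ce^{\Lambda/2}(1+\Lambda+U|D_j|)^{\ell+2}$ in modulus. As $q\ge2(\ell+2)$, this has second moment at most $e^\Lambda(\log n)^C$. Given the trajectories, two summands are independent unless they belong to the same subject and their times are within $2h$. Such pairs form a proportion $O(h)$ of all pairs. The expected conditional variances of $g$ and of these derivatives are therefore $O\{he^\Lambda(\log n)^C\}$, which tends to 0 for small $c_1$. The $C^{\ell+1}$-norm is bounded by a multiple of the sum of the $L^2$-norms of the derivatives of orders $0,\dots,\ell+2$. This proves the claim.

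Thus $\sup|g-1|\le\frac12$ with probability tending to 1, which gives the lower bound on $|\chi|$. Moreover $\log g$ has $C^{\ell+1}$-norm $O_p(1)$. Now $\log\chi(u)=\log g(u/U)-\frac12\Lambda u^2/U^2$. Since $\ell\ge2$ and $\ell+1\ge s+d$, Taylor's formula gives inequality (11). $\square$

#### A.2.1. Proof of theorem 1

*Upper bound.* Given the trajectories, $A_2$ has mean $\int w\sigma^2+n^{-1}\sum_i\int wX_i^2$. Its expected conditional variance is $O(2^J/N)$. Also $\int w\sigma^2-\sigma^2(t_0)=O(2^{-J\beta})$. By the choice of $J$, both $2^{-J\beta}$ and $(2^J/N)^{1/2}$ are $O(\rho_V)$. Apply lemma 1 with $r=2$, so that $Z_i=X_i$. It remains to bound the first and third quantities in expression (7).

If $\beta\ge2\alpha$ then $R\ge2J$, and they are of orders $2^{-\alpha R}$ and $(2^{J+R/2}/M)^{1/2}$. Both are $O(\rho_V)$, because $\rho_V^{2+1/\beta+1/(2\alpha)}\ge1/M$. If $\beta<2\alpha$, use $z_p\le p+1$. They are then at most of orders $(R+1)2^{-\alpha R}$ and $\{(R+1)2^R/M\}^{1/2}$, and both have the order of the last term in expression (3).

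*Lower bound.* We use normal errors, the function $V$ of step 4 and a small constant $c$.

First take $X=0$, and compare $\sigma^2=1$ with $\sigma^2(t)=1+cH^\beta V\{(t-t_0)/H\}$. The divergence is $O(NH^{2\beta+1})$, and $H=N^{-1/(2\beta+1)}$ gives the first term of expression (3). This also covers bounded $M$, so we now take $M$ large.

Suppose that $\beta\ge2\alpha$. Let $\Xi$ be white noise convolved with a smooth compactly supported function of unit $L^2$-norm. It is a smooth stationary Gaussian process with variance 1 and finite range of dependence. Choose $h\le H\le1$ with $h^{2\alpha}=H^\beta$ and $Mh^{4\alpha+1}H=1$. Compare $X=0$, $\sigma^2=1$ with

$$X(t)=ch^\alpha V\Big(\frac{t-t_0}H\Big)\Xi(t/h),\qquad\sigma^2(t)=1-c^2H^\beta V^2\Big(\frac{t-t_0}H\Big).\tag{12}$$

The $r$th derivative of $X$ has $L^4$-norm $O(ch^{\alpha-r})$, so this pair belongs to model V. Its covariance has squared norm $O(h^{4\alpha+1}H)$, so lemma 2 bounds the divergence. The separation is $c^2H^\beta=c^2M^{-2\alpha\beta/(4\alpha\beta+2\alpha+\beta)}$.

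Suppose that $\beta<2\alpha$. Fix $\frac12<\vartheta<\min(1,\alpha/\beta)$, take $R$ as in Section 3.2 and write $V_a(t)=V\{2^a(t-t_0)\}$. In the sums below $a$ runs over the integers in $(R/2,\vartheta R]$. With independent standard normal $\xi_a$, put

$$X_\pm=c\sum_a\xi_a\{2^{-a\alpha}V_a\pm2^{-(R-a)\alpha}V_{R-a}\},\qquad\sigma_\pm^2=1\mp2c^22^{-R\alpha}\sum_aV_aV_{R-a}.$$

Each dyadic scale occurs at most once in $X_\pm$. If $\alpha$ is an integer, the $\alpha$th derivatives at different scales are non-zero on disjoint sets. Otherwise we use

$$\sum_{b\ge0}2^{-b(\alpha-\alpha_0)}\min(1,2^b|t-t'|)\lesssim|t-t'|^{\alpha-\alpha_0}.$$

In either case $X_\pm\in\mathcal H_4(\alpha)$ with constant $O(c)$. The Hölder norm of order $\beta$ of $\sigma_\pm^2-1$ is $O(c^22^{-R\alpha+\vartheta R\beta})=O(c^2)$. So both pairs belong to model V, and their total variances agree.

The difference between the covariances is $2c^22^{-R\alpha}\sum_a(V_a\otimes V_{R-a}+V_{R-a}\otimes V_a)$. By the sizes of the supports,

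$$|\langle V_a\otimes V_{R-a},V_b\otimes V_{R-b}\rangle|\lesssim2^{-R-|a-b|}.$$

The squared norm of the difference is therefore $O(R2^{-R(2\alpha+1)})=O(1/M)$, and lemma 2 applies. The separation at $t_0$ is of order $R2^{-R\alpha}$, which is the required rate. $\square$

#### A.2.2. Proof of theorem 2

*Upper bound.* Let $\delta=N^{-1/2}+M^{-2\alpha/(4\alpha+1)}\le\rho_d$ and $x_r=n^{-1}\sum_i\int X_i^r=O_p(1)$. For $r\le\ell$, the process $Z_i$ of lemma 1 is a polynomial in $X_i$ of degree $r-1$ with bounded coefficients. As $q\ge4\ell$, Leibniz's rule and Hölder's inequality put it in $\mathcal H_4(\alpha)$. A variance calculation for $A_r$, and lemma 1 with $J=0$ for $B_r$, give

$$A_r=\sum_{k=0}^r\binom rk\nu_kx_{r-k}+O_p(\delta),\qquad B_r=\sum_{k=0}^{r-1}\binom{r-1}k\nu_kx_{r-k}+O_p(\delta).\tag{13}$$

The recursion (5) is a polynomial map that solves these equations when the remainders are omitted. So $\hat\nu_r-\nu_r=O_p(\delta)$.

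Given the $D_j$, each of the first $\ell$ sample moments of the residuals has variance $O_p(1/N)$. Its mean is the corresponding moment of $F$ convolved with the empirical law of the $D_j$. Cumulants are polynomials in the moments and add under convolution. Hence

$$\tilde\kappa_r-\hat\kappa_r=\kappa_r^D+O_p(\delta).$$

Put $\mathcal E=\log\chi-\Pi$. Since $U^{-(s+d)}\asymp\rho_d$, lemma 3 gives

$$|\mathcal E(u)|\le O_p(\rho_d)\,|u|(1+|u|)^{s+d-1},\qquad|u|\le U.\tag{14}$$

In particular $\mathcal E$ is uniformly $O_p(1)$ on this interval. Writing $V_U=V(\cdot/U)$, we have

$$\hat\varphi-\varphi=V_U(\hat\psi-\varphi\chi)\chi^{-1}e^{\mathcal E}+V_U\varphi(e^{\mathcal E}-1)+(V_U-1)\varphi.$$

By Plancherel's theorem it suffices to bound these three terms in $L^2(|u|^{-2d}du)$. The Sobolev condition and inequality (14) make the last two $O_p(\rho_d)$. Given the $D_j$, the variable $\hat\psi(u)-\varphi(u)\chi(u)$ is centred with variance $O\{\min(1,u^2)/N\}$. The squared norm of the first term is therefore

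$$O_p(e^\Lambda U^{1-d}/N)=O_p(e^\Lambda\omega_d^2).$$

Both $\omega_d$ and $m^{-\alpha(s+d)/(2\alpha+1)}$ have the order of a power of $n$. If the latter is $O(\omega_d)$, then $U\lesssim m^{\alpha/(2\alpha+1)}$ and $\Lambda=O(1)$. Otherwise $\omega_d/\rho_d$ is bounded by a negative power of $n$, and we take $\eta$ small in lemma 3. In both cases $e^\Lambda\omega_d^2\lesssim\rho_d^2$.

*Lower bound: first term.* Take $X=0$. For $d=1$, compare centred normal laws with variances 1 and $1+N^{-1/2}$. For $d=0$ we use the classical construction. Add $c\sum_{l=0}^{k-1}\pm k^{-s}b(kx-l)$ to the standard normal density, where $k\asymp N^{1/(2s+1)}$ and $b$ is a non-zero smooth function supported in $[0,1]$ with zero integral and first moment. For small $c$ these densities belong to model D, and their mutual divergences are $O(c^2k)$. The Varshamov–Gilbert bound supplies $2^{k/8}$ of them at mutual distances of order $k^{-s}$. Fano's inequality gives the bound $\omega_0$; see Tsybakov (2009), chapter 2.

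*Second term.* Compare $X=0$ and $N(0,1)$ errors with $X(t)=ch^\alpha\Xi(t/h)$ and $N(0,1-c^2h^{2\alpha})$ errors, where $h=M^{-1/(4\alpha+1)}$. Lemma 2 bounds the divergence. The densities, and the distribution functions, are at distance of order $h^{2\alpha}$.

For remark 5, add an independent normal random intercept of fixed variance to both processes. Under the first hypothesis the leading component explains all the variance. Under the second, the trace increases by $c^2h^{2\alpha}$ and the leading eigenvalue by only $O(h^{2\alpha+1})$. The fractions therefore differ by order $h^{2\alpha}$.

*Third term.* Let $u=C_0(m\log n)^{\alpha/(2\alpha+1)}$, with $C_0$ large, and $p=cu^{-s}$. With $\phi$ the standard normal density, put

$$f_\pm(x)=\phi(x)\{1\pm p\sin(ux)\}.$$

Their means are $\pm pu\exp(-u^2/2)$. We subtract these constants from the errors and add them to the trajectories, which leaves the data unchanged. For small $c$ the centred laws satisfy the conditions of model D. Comparing their characteristic functions on $[u-1,u+1]$ shows that the two versions of $F_d$ are at distance at least of order $u^{-s-d}$. It remains to find one law of $X$ under which errors from $f_+$ and from $f_-$ give data at total variation distance $o(1)$.

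Let $\xi$ have density proportional to $[\sin\{x/(2k)\}/x]^{2k}$, for a fixed integer $k$ with $2k>q+1$. Then $\|\xi\|_q<\infty$, and the characteristic function of $\xi$ vanishes outside $[-1,1]$.

Fix a large integer $r_0$. Let $I$ run over the intervals that meet $[0,1]$ and are unions of at most $3r_0$ consecutive cells of the grid $h\mathbb Z$. Let $\Psi_I$ be smooth with values in $[0,1]$, equal to 1 on $I$ and to 0 at distance $h$ or more from $I$, with $r$th derivative $O(h^{-r})$. With independent copies $\xi_I$ of $\xi$, put

$$X=c'h^\alpha\sum_I\xi_I\Psi_I,\qquad\text{where } c'h^\alpha=4/u.$$

Each time lies in a bounded number of the supports. So $X\in\mathcal H_q(\alpha)$ with constant $L/2$ if $c'$ is sufficiently small in terms of $r_0$.

We generate the errors by marking each measurement independently with probability $p$. Unmarked errors have density $\phi$, and marked errors have density $\phi(x)\{1\pm\sin(ux)\}$. Within a subject, link two marked times if they are within $3h$, and call the connected components *groups*.

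A group of more than $r_0$ points contains $r_0+1$ marked times in an interval of length $3r_0h$. The expected number of such sets in the whole sample is $O\{N(mhp)^{r_0}\}$. Since $mhp\asymp u^{2-s}/\log n$ and $s>2$, this tends to 0 for a suitable $r_0$ that depends only on $\alpha$, $s$ and $\gamma$. By Bernstein's inequality, with probability tending to 1 each subject also has at most $Cmh$ times in the support of each $\Psi_I$, where $C$ does not depend on $C_0$. The times and marks have the same law under both hypotheses, and we condition on a configuration with these two properties.

Change the sign from plus to minus one group at a time. For a given group, let $I$ be a smallest union of consecutive cells that contains it. Then $\Psi_I$ equals 1 at the points of the group and 0 at every other marked time of that subject. Let $\boldsymbol\Psi$ be the vector of its values at the subject's times. Decompose the subject's error vector as $\boldsymbol\varepsilon^\perp+\theta\boldsymbol\Psi$, with $\boldsymbol\varepsilon^\perp$ orthogonal to $\boldsymbol\Psi$. Under the standard normal reference law, $u\theta$ is independent of $\boldsymbol\varepsilon^\perp$ and is $N(0,\Omega)$, where

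$$\Omega=u^2/|\boldsymbol\Psi|^2\ge c''C_0^{2+1/\alpha}\log n$$

and $c''$ does not depend on $C_0$.

Relative to the reference law, the change in the joint error density is a product of two factors. The first comes from the other marked points. It is non-negative, has mean 1 and does not involve $\theta$. The second is

$$\prod_{l\in\text{group}}\{1+\sin(u\varepsilon_l^\perp+u\theta)\}-\prod_{l\in\text{group}}\{1-\sin(u\varepsilon_l^\perp+u\theta)\}.$$

Only products of an odd number of sines survive. This factor is therefore a combination of the functions $e^{\mathrm iju\theta}$, with $j$ odd and $|j|\le r_0$, whose coefficients are bounded and depend only on $\boldsymbol\varepsilon^\perp$. In particular $j=0$ does not occur.

Hold all variables except $\theta$ and $\xi_I$ fixed. The data depend on these two only through $u\theta+4\xi_I$. So we must bound the total variation norm of the complex measure $e^{\mathrm ijx}N(0,\Omega)(dx)$ convolved with the law of $4\xi$. Its Fourier transform is

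$$V(2v)\exp\{-\Omega(v+j)^2/2\}\cdot Ee^{4\mathrm iv\xi},$$

because the last factor vanishes for $|v|>\frac14$. Convolution with a probability law does not increase the norm. The norm is thus at most the $L^1$-norm of the inverse transform of $\Phi(v)=V(2v)\exp\{-\Omega(v+j)^2/2\}$, and so at most $C(\|\Phi\|+\|\Phi'\|)$. On the support of $\Phi$ we have $|v+j|\ge\frac12$, so this is $O(e^{-\Omega/10})$. There are at most $N$ groups. For large $C_0$ the sum of these bounds tends to 0, as required. $\square$

For remark 4, let $g_\xi$ be the density of $\xi$. Take $X\equiv\xi$ and error densities $g_\xi(x)\{1\pm p\cos(ux)\}$, with $u>m+1$ and $p$ small. Expand the characteristic function of a subject's responses at $(v_1,\dots,v_m)$ in powers of $p$. In the terms of odd order, the error factors vanish unless $|\sum_lv_l|\ge u-m>1$, and there the factor due to $\xi$ is 0. The two data distributions are therefore identical.

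#### A.2.3. Proof of theorem 3

Let $\Delta>1$. Then $N^{1/2}M^{-2\alpha/(4\alpha+1)}$ and $U^{2+1/\alpha}/m$ both tend to 0 polynomially fast. Lemma 3 applies with $\Lambda\to0$. We first treat one half-sample. Let $\varphi^*$ and $\bar\varepsilon$ denote the empirical characteristic function and the average of its errors. Write $\simeq$ for equality up to $o_p(N^{-1/2})$, measured in $L^2(u^{-2}du)$ for functions of $u$.

*Moments.* Put $X_i'=X_i-\tilde X_i$. The pilot has $O(\log n)$ coefficients, each with $L^q$-error $O\{(\log n/m)^{1/2}\}$. By inequalities (6), $\sup_t\|X_i'(t)\|_q\to0$, and $X_i'\in\mathcal H_q(\alpha)$ with a constant that is at most a power of $\log n$. The $X_i'$ are independent of the second-half times and errors, so lemma 1 applies with $X_i'$ in place of $X_i$. Its truncation and degenerate terms are $o_p(N^{-1/2})$.

Here $K$ is a projection that preserves constants and has property (c) of Appendix A.1. So $\zeta_{ij}-\nu_{r-1}\varepsilon_{ij}$, with $\zeta_{ij}$ as in equation (10), tends to 0 in mean square. The same is true of $\{X_i'(t_{ij})+\varepsilon_{ij}\}^r-\varepsilon_{ij}^r$. The remainders in equations (13) are therefore $\simeq\mathrm{ave}\,\varepsilon_j^r-\nu_r$ for $A_r$ and $\simeq\nu_{r-1}\bar\varepsilon$ for $B_r$.

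Now $x_r=o_p(1)$ for $r\ge1$. Induction in the recursion (5) gives $\hat x_1-x_1\simeq\bar\varepsilon$, then $\hat x_r-x_r\simeq0$ for $r\ge2$, and

$$\hat\nu_r\simeq\mathrm{ave}\,\varepsilon_j^r-r\nu_{r-1}\bar\varepsilon\simeq\mathrm{ave}\,(\varepsilon_j-\bar\varepsilon)^r.\tag{15}$$

The $r$th sample moment of the residuals differs from the $r$th moment of the convolution of the empirical laws of the $\varepsilon_j$ and the $D_j$ by

$$\sum_{k=1}^{r-1}\binom rk\mathrm{ave}\{(\varepsilon_j^k-\nu_k)(D_j^{r-k}-\mathrm{ave}\,D^{r-k})\}.$$

Given the $D_j$ this is centred, with variance $o_p(1/N)$ because $\|D_j\|_q\to0$ on the designs of lemma 3. Centring changes only the first cumulant. With equation (15) we obtain

$$\tilde\kappa_r-\hat\kappa_r\simeq\kappa_r^D+\bar\varepsilon\,\mathbf 1\{r=1\}.$$

*Characteristic functions.* It follows from lemma 3 that $\mathcal E(u)=-\mathrm iu\bar\varepsilon+\mathcal E_1(u)$, where

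$$|\mathcal E_1(u)|\le o_p(N^{-1/2})(|u|+|u|^\ell)+O_p(1)(|u|/U)^{s+1},\qquad|u|\le U.$$

Since $\ell<s+1$, this bound is uniformly $O_p(1)$. Since $U^{-s-1}=o(N^{-1/2})$, it is also at most $o_p(N^{-1/2})|u|(1+|u|)^s$. The Sobolev condition now gives

$$V_U\varphi e^{\mathcal E}\simeq\varphi-\mathrm iu\bar\varepsilon\varphi.$$

Next,

$$\hat\psi-\chi\varphi^*=\mathrm{ave}\{(e^{\mathrm iu\varepsilon_j}-\varphi)(e^{\mathrm iuD_j}-\chi)\}.$$

Given the $D_j$ this is centred, with variance at most of order $N^{-1}\min(1,u^2)\min(1,u^2\,\mathrm{ave}\,D_j^2)$. By dominated convergence it is $\simeq0$. Hence $\hat\varphi\simeq V_U\varphi^*e^{\mathcal E}$.

The multiplier $V_Ue^{\mathcal E}$ is uniformly $O_p(1)$, and tends to 1 in probability uniformly on compact sets. The norm of $\varphi^*-\varphi$ is $O_p(N^{-1/2})$, and its expected squared norm over $|u|>v$ is $O\{1/(Nv)\}$. So $V_U(\varphi^*-\varphi)e^{\mathcal E}\simeq\varphi^*-\varphi$. Altogether,

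$$\hat\varphi\simeq\varphi^*-\mathrm iu\bar\varepsilon\varphi.\tag{16}$$

The right-hand side is linear in the empirical law of the errors. Averaging over the two halves therefore gives expansion (16) for $\hat F^*$, with $\varphi^*$ and $\bar\varepsilon$ now based on all $N$ errors. The characteristic function of $F_N^*$ is $\varphi^*e^{-\mathrm iu\bar\varepsilon}$. It has the same expansion, by the same argument with multiplier $e^{-\mathrm iu\bar\varepsilon}$. Plancherel's theorem proves the first assertion.

The expansion for $F_N^*$ does not depend on $\Delta$, and it shows that $\|F_N^*-F\|=O_p(N^{-1/2})$. If $\Delta<1$ then $N^{1/2}\rho_1\to\infty$, so the second assertion follows from the lower bound in theorem 2. $\square$
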